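# A SHORT PROOF OF ALMOST SURE CONVERGENCE FOR STOCHASTIC FORWARD-DOUGLAS-RACHFORD SPLITTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Cevher, Vũ and Yurtsever for stochastic forward-Douglas-Rachford splitting. The setting is a solvable inclusion with three maximally monotone operators in a real separable Hilbert space. One operator is cocoercive and is accessed through unbiased estimates with almost surely summable conditional variances. For a strongly positive preconditioner, and a parameter range containing the original one, we derive weak almost sure convergence and all three criteria for strong convergence from one identity. Beyond elementary facts, the proof uses only Minty's theorem and the convergence of nonnegative supermartingales.

**Key words.** monotone inclusion, three-operator splitting, cocoercive operator, stochastic algorithm, almost sure convergence

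**AMS subject classifications.** 47H05, 49M27, 62L20, 90C25

## 1. Introduction

The three-operator method of Davis and Yin [11] contains forward-backward and Douglas-Rachford splitting, and extends the schemes of [6, 16]. Its original analysis shows that the iteration map is averaged. Direct arguments based on monotonicity are now available in the deterministic setting, both for two operators [20] and for three [1].

Cevher, Vũ and Yurtsever [7] replaced the forward evaluation by an unbiased estimate. The noise then passes through a nonlinear resolvent, so the resulting step is in general a biased estimate of the exact step (see also [10, section 3.2]). Moreover, summability is assumed only for the variances, and not for their square roots. Theorems on fixed point iterations with centered or summable errors therefore do not apply directly.

This note gives a simpler proof of their main result, [7, Theorem 4], which concerns the following problem.

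**Problem 1.** Let $\mathcal H$ be a real separable Hilbert space and let $A,B\colon\mathcal H\to2^{\mathcal H}$ be maximally monotone. Let $U$ be a bounded, self-adjoint, strongly positive linear operator on $\mathcal H$. Suppose that $Q\colon\mathcal H\to\mathcal H$ satisfies, for some $\beta>0$,

$$(\forall x,y\in\mathcal H)\qquad \langle x-y\mid Qx-Qy\rangle\ge\beta\langle Qx-Qy\mid U(Qx-Qy)\rangle. \tag{1}$$

The task is to find a random vector with values in

$$\mathcal P=\{x\in\mathcal H\mid 0\in Ax+Bx+Qx\}. \tag{2}$$

The proof in [7] compares each noisy step with a noise-free one. It then identifies the two weak limits by two different demiclosedness theorems, and obtains strong convergence from further estimates.

We replace these stages by the identity (7), which writes the sum of three monotonicity pairings as a scalar product with the step actually taken. It holds for every value of the noise, and its test point need not be a solution. Testing at a solution gives a supermartingale inequality. Testing at a weak cluster point shows that this point is a solution. Testing at the limit gives the criteria for strong convergence. The individual ingredients have precedents, which are credited in Remark 6; the contribution is this reduction.

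Section 2 fixes the notation and proves three short lemmas. Section 3 states and proves the theorem and compares the argument with earlier ones.

## 2. Notation, background and preliminary results

We write $\rightharpoonup$ for weak and $\to$ for strong convergence. A bounded self-adjoint operator $W$ is *strongly positive* if $\langle Wx\mid x\rangle\ge c\|x\|^2$ for some $c>0$ and all $x$. In that case we set $\langle x\mid y\rangle_W=\langle Wx\mid y\rangle$. The norms $\|\cdot\|_W$ and $\|\cdot\|_{W^{-1}}$ are equivalent to $\|\cdot\|$. For $\alpha>0$, expanding $\|\alpha a-Wb\|^2_{W^{-1}}\ge0$ gives

$$2\langle a\mid b\rangle\le\alpha\|a\|_{W^{-1}}^2+\alpha^{-1}\|b\|_W^2. \tag{3}$$

A set-valued operator $M$ has graph $\operatorname{gra}M$ and resolvent $J_M=(\mathrm{Id}+M)^{-1}$. It is *uniformly monotone at* $x$ if there is an increasing function $\phi\colon[0,+\infty[\,\to[0,+\infty]$, vanishing only at $0$, such that $\langle y-x\mid v-u\rangle\ge\phi(\|y-x\|)$ for all $u\in Mx$ and $(y,v)\in\operatorname{gra}M$. The operator $Q$ is *demiregular at* $x$ [2] if $x_n\rightharpoonup x$ and $Qx_n\to Qx$ together imply $x_n\to x$.

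We use two classical theorems.

* **Minty's theorem** [14]. If $M$ is maximally monotone on a real Hilbert space, then $\mathrm{Id}+M$ is onto, and $J_M$ is single-valued and nonexpansive.
* **Doob's theorem** [12]. A nonnegative integrable supermartingale converges almost surely to a finite limit.

Let $M$ be maximally monotone and $W$ strongly positive. Since $W$ is bijective and $\langle a\mid Wb\rangle_{W^{-1}}=\langle a\mid b\rangle$, the operator $WM$ is maximally monotone for $\langle\cdot\mid\cdot\rangle_{W^{-1}}$. Hence $J_{WM}$ is a Lipschitz map on $\mathcal H$, characterized by

$$x=J_{WM}z\iff W^{-1}(z-x)\in Mx. \tag{4}$$

By (1), $Q$ is monotone and Lipschitz. It is also maximally monotone: if $\langle y-x\mid Qy-q\rangle\ge0$ for all $y$, take $y=x+t(q-Qx)$, divide by $t$ and let $t\downarrow0$ to get $q=Qx$.

The first lemma is a form of the Robbins-Siegmund lemma [17]. The variables $\xi_n$ need not be adapted.

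**Lemma 1.** *Let $(\mathcal F_n)_{n\in\mathbb N}$ be a filtration. Let $X_n,\xi_n,\zeta_n$ be nonnegative integrable random variables, with $X_n$ and $\zeta_n$ being $\mathcal F_n$-measurable. Suppose that, almost surely, $\sum_n\zeta_n<+\infty$ and*

$$(\forall n\in\mathbb N)\qquad\mathbf E[X_{n+1}+\xi_n\mid\mathcal F_n]\le X_n+\zeta_n.$$

*Then, almost surely, $(X_n)$ has a finite limit and $\sum_n\xi_n<+\infty$.*

*Proof.* Fix $K\in\mathbb N$, let $\chi_n$ be the indicator of $\{\zeta_0+\dots+\zeta_n\le K\}$, and set

$$S_n=K+X_0+\sum_{k<n}\chi_k(X_{k+1}-X_k-\zeta_k).$$

As $(\chi_k)$ is nonincreasing, $S_n=X_m+K-\sum_{k<m}\zeta_k\ge0$, where $m=\sum_{k<n}\chi_k$. Moreover, $\mathbf E[S_{n+1}+\chi_n\xi_n\mid\mathcal F_n]\le S_n$. Thus $(S_n)$ converges almost surely by Doob's theorem, and $\mathbf E\sum_n\chi_n\xi_n\le\mathbf ES_0<+\infty$. Both claims follow on $\{\sum_n\zeta_n\le K\}$, where every $\chi_n$ equals $1$. Take the union over $K$. ∎

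The second lemma is a Hilbert space case of a lemma of Brezis, Crandall and Pazy [5].

**Lemma 2.** *Let $M$ be a monotone operator on a real Hilbert space, with $\mathrm{Id}+M$ onto. If $b_n\in Ma_n$, $a_n\rightharpoonup a$, $b_n\rightharpoonup b$ and $\langle a_n-a\mid b_n-b\rangle\to0$, then $b\in Ma$.*

*Proof.* Since $a+b$ is in the range of $\mathrm{Id}+M$, there is $h$ with $b-h\in M(a+h)$. Then $0\le\langle a_n-a-h\mid b_n-b+h\rangle\to-\|h\|^2$, so $h=0$. ∎

The third lemma describes the fixed points of the Davis-Yin map [11]. Given $\gamma>0$, set

$$W=\gamma U,\qquad V=W^{-1},\qquad T=\mathrm{Id}-J_{WB}+J_{WA}\circ(2J_{WB}-\mathrm{Id}-WQ\circ J_{WB}),$$

$$\mathcal K=\{(x,u,v,q)\in\mathcal H^4\mid u\in Bx,\ v\in Ax,\ q=Qx,\ u+v+q=0\}.$$

By definition, $\mathcal P$ is the set of first components of the elements of $\mathcal K$.

**Lemma 3.** *The map $(x,u,v,q)\mapsto x+Wu$ is a bijection from $\mathcal K$ onto the set $\operatorname{Fix}T$ of fixed points of $T$.*

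*Proof.* By (4), each $z\in\mathcal H$ can be written in exactly one way as $x+Wu$ with $u\in Bx$, namely with $x=J_{WB}z$. Then $Tz=z$ reads $x=J_{WA}(x-W(u+Qx))$, which by (4) means $-u-Qx\in Ax$. ∎

## 3. Weak almost sure convergence

Let $z_0$ and $(r_n)_{n\in\mathbb N}$ be square integrable $\mathcal H$-valued random vectors on a probability space $(\Omega,\mathcal F,\mathsf P)$, and let $\gamma$ and $(\lambda_n)_{n\in\mathbb N}$ be positive numbers. The method of [7], where $z_n$ is written $\overline x_n$, is as follows.

> **Algorithm 1** Stochastic forward-Douglas-Rachford splitting
>
> **for** $n=0,1,2,\ldots$ **do**
>
> $\qquad x_n=J_{\gamma UB}\,z_n$
>
> $\qquad y_n=J_{\gamma UA}(2x_n-z_n-\gamma Ur_n)$
>
> $\qquad z_{n+1}=z_n+\lambda_n(y_n-x_n)$
>
> **end for**

The next theorem contains [7, Theorem 4], which assumes in addition that $\alpha<1$ and $\varepsilon\le\gamma\le\alpha(2\beta-\varepsilon)$.

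**Theorem 4.** *In Problem 1, suppose that $\mathcal P\ne\varnothing$. Let $\varepsilon,\alpha>0$ be such that*

$$0<\gamma\le2\alpha\beta\qquad\text{and}\qquad(\forall n\in\mathbb N)\quad\varepsilon\le\lambda_n\le2-\alpha-\varepsilon. \tag{5}$$

*Set $\mathcal F_n=\sigma(z_0,\dots,z_n)$ and assume that, almost surely,*

* (H1) *$\mathbf E[r_n\mid\mathcal F_n]=Qx_n$ for every $n$;*
* (H2) *$\sum_n\mathbf E[\|r_n-Qx_n\|^2\mid\mathcal F_n]<+\infty$.*

*Then there are a $\operatorname{Fix}T$-valued random vector $z$ and a $\mathcal P$-valued random vector $x=J_{\gamma UB}z$ such that, for almost every $\omega$:*

* (i) *$z_n(\omega)\rightharpoonup z(\omega)$.*
* (ii) *$x_n(\omega)\rightharpoonup x(\omega)$.*
* (iii) *$x_n(\omega)\to x(\omega)$ in each of the following cases:*
  * (a) *$Q$ is demiregular at $x(\omega)$;*
  * (b) *$A$ is uniformly monotone at $x(\omega)$;*
  * (c) *$B$ is uniformly monotone at $x(\omega)$.*

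*Proof.* Set

$$d_n=x_n-y_n,\qquad e_n=r_n-Qx_n,\qquad u_n=V(z_n-x_n),\qquad v_n=Vd_n-u_n-r_n.$$

Since $Q$ and the resolvents are Lipschitz, the iterates and these vectors are square integrable, and $x_n$ is $\mathcal F_n$-measurable. By (4),

$$u_n\in Bx_n,\qquad v_n\in Ay_n,\qquad u_n+v_n+r_n=Vd_n,\qquad z_{n+1}=z_n-\lambda_nd_n. \tag{6}$$

For any $(x,u,v,q)\in\mathcal H^4$ with $u+v+q=0$, and $z=x+Wu$, we have

$$\begin{aligned}
&\langle x_n-x\mid u_n-u\rangle+\langle y_n-x\mid v_n-v\rangle+\langle x_n-x\mid r_n-q\rangle\\
&\qquad=\langle x_n-x\mid Vd_n\rangle-\langle d_n\mid v_n-v\rangle\\
&\qquad=\langle d_n\mid V(z_n-z-d_n)+r_n-q\rangle.
\end{aligned} \tag{7}$$

The first equality uses $y_n=x_n-d_n$ and (6). The second uses $v_n-v=Vd_n-(u_n-u)-(r_n-q)$ and $V(z_n-z)=V(x_n-x)+u_n-u$.

*Step 1: testing at a solution.* Fix $z\in\operatorname{Fix}T$ and take the corresponding $(x,u,v,q)\in\mathcal K$. The first two pairings in (7) are nonnegative, so (3) gives

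$$2\langle d_n\mid z_n-z\rangle_V\ge(2-\alpha)\|d_n\|_V^2-\eta_n,\qquad\text{where}\quad\eta_n=\alpha^{-1}\|r_n-q\|_W^2-2\langle x_n-x\mid r_n-q\rangle.$$

Expanding $\|z_n-z-\lambda_nd_n\|_V^2$ and using $\lambda_n(2-\alpha-\lambda_n)\ge\varepsilon^2$, we obtain

$$\|z_{n+1}-z\|_V^2+\varepsilon^2\|d_n\|_V^2\le\|z_n-z\|_V^2+\lambda_n\eta_n. \tag{8}$$

Put $s_n=\mathbf E[\|e_n\|_W^2\mid\mathcal F_n]$, which is almost surely summable by (H2). The vector $r_n-q$ is the sum of the $\mathcal F_n$-measurable vector $Qx_n-Qx$ and of $e_n$, which is conditionally centered by (H1). Hence, by (1) and (5),

$$\mathbf E[\eta_n\mid\mathcal F_n]=\frac{s_n}\alpha+\frac\gamma\alpha\|Qx_n-Qx\|_U^2-2\langle x_n-x\mid Qx_n-Qx\rangle\le\frac{s_n}\alpha.$$

Adding $\|e_n\|_W^2$ to both sides of (8) and conditioning yields

$$\mathbf E\big[\|z_{n+1}-z\|_V^2+\varepsilon^2\|d_n\|_V^2+\|e_n\|_W^2\ \big|\ \mathcal F_n\big]\le\|z_n-z\|_V^2+(1+2/\alpha)s_n. \tag{9}$$

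Let $D$ be a countable dense subset of the nonempty set $\operatorname{Fix}T$. Applying Lemma 1 to (9) at each point of $D$, we find an event $\Omega_0$ of probability one on which

$$d_n\to0,\qquad e_n\to0,\qquad(\|z_n-p\|_V)_{n\in\mathbb N}\ \text{converges for every }p\in D. \tag{10}$$

From now on we fix $\omega\in\Omega_0$ and omit it from the notation.

*Step 2: testing at a cluster point.* By (10), $(z_n)$ is bounded. Since $J_{WB}$ and $Q$ are Lipschitz, $w_n=(x_n,u_n,v_n,r_n)$ is bounded as well. Let $w=(x,u,v,q)$ be the weak limit of a subsequence of $(w_n)$. Then $u+v+q=0$ by (6), so (7) applies. As $d_n\to0$ and $e_n\to0$, it gives, along the whole sequence,

$$\langle x_n-x\mid u_n-u\rangle+\langle y_n-x\mid v_n-v\rangle+\langle x_n-x\mid Qx_n-q\rangle\to0. \tag{11}$$

Along the subsequence, $(x_n,y_n,x_n)\rightharpoonup(x,x,x)$ and $(u_n,v_n,Qx_n)\rightharpoonup(u,v,q)$. The operator $M=B\times A\times Q$ is monotone on $\mathcal H^3$, and $\mathrm{Id}+M$ is onto by Minty's theorem in each factor. Thus (11) and Lemma 2 show that $w\in\mathcal K$.

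Let $w'$ be another such cluster point, and let $z,z'\in\operatorname{Fix}T$ correspond to $w,w'$ under Lemma 3. Both $z$ and $z'$ are weak cluster points of $z_n=x_n+Wu_n$. For $p,p'\in D$, the sequence

$$2\langle z_n\mid p-p'\rangle_V=\|z_n-p'\|_V^2-\|z_n-p\|_V^2+\|p\|_V^2-\|p'\|_V^2$$

converges by (10), so $\langle z-z'\mid p-p'\rangle_V=0$. Letting $p\to z$ and $p'\to z'$ gives $z=z'$, and hence $w=w'$. The bounded sequence $(w_n)$ therefore converges weakly to $w$. In particular, $x_n\rightharpoonup x\in\mathcal P$ and $z_n\rightharpoonup z\in\operatorname{Fix}T$, with $x=J_{WB}z$.

On $\Omega_0$, the coordinates of $w$ in a countable orthonormal basis are limits of random variables. Giving $w$ a constant value in $\mathcal K$ outside $\Omega_0$ thus makes $x$ and $z$ random vectors. This proves (i) and (ii).

*Step 3: testing at the limit.* Since $w\in\mathcal K$, the three terms of (11) are nonnegative, so each tends to zero. The third term and (1) give $Qx_n\to Qx$, which settles (a). In case (b), the second term gives $\phi(\|y_n-x\|)\to0$, so $x_n=y_n+d_n\to x$. In case (c), the first term gives $\phi(\|x_n-x\|)\to0$, so $x_n\to x$. This proves (iii). ∎

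**Remark 5.** The following parts of the proof in [7], the only earlier proof of the stochastic theorem known to us, are no longer needed.

(i) The noise-free step $Tz_n$ is never formed. This removes the estimates comparing it with the noisy step, and the passage from the noisy residual to $z_n-Tz_n$.

(ii) No nonexpansiveness property of $T$ is used, nor is the demiclosedness principle for $\mathrm{Id}-T$. The map $T$ serves only to name the set containing the limit.

(iii) Assertions (i) and (ii) are obtained together. There is no second extraction of subsequences, no prior need for the strong convergence of $(Qx_n)$, and no appeal to the closedness theorem for several operators [4, Proposition 25.5].

(iv) Assertion (iii) needs no further estimate. The auxiliary sequences $t_{1,n},\dots,t_{4,n}$ of [7] disappear.

**Remark 6.** The ingredients of the proof are related to earlier work as follows.

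(i) At a solution, (7) is a rearrangement of the basic calculation for the method of [11]. For $\lambda_n=1$ it corresponds to the fundamental equality of Salim, Condat, Mishchenko and Richtárik [19, Lemma 3.2]. They insert stochastic gradients into it to obtain rates for finite-dimensional convex minimization. Here it is also used at points not yet known to be solutions.

(ii) Aragón-Artacho and Torregrosa-Belén [1] gave a direct proof for the deterministic method with step sizes $\gamma<4\beta$. Condition (5) allows the same step sizes, with suitably small relaxation parameters.

(iii) The set $\mathcal K$ is a version of the extended solution set of Eckstein and Svaiter [13]. Treating primal and dual variables together follows Svaiter's proof [20] for the deterministic Douglas-Rachford method. That proof quotes Bauschke's closedness theorem [3], whose role is taken here by (11) and Lemma 2.

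(iv) Splitting the second moment of $r_n-q$ into a squared mean and a variance is standard for stochastic forward-backward methods; see [18]. The uniqueness argument in Step 2 is Opial's [15], combined with a countable dense set as in [9]. The abstract stochastic Fejér principles of [8, 9] could replace Lemma 1 and this argument. They take as hypotheses an inequality such as (9) and the identification of the cluster points, both of which come here from (7).

**Remark 7.** Problem 1 of [7] calls $U$ positive definite, while Lemma 2 of [7] assumes strong positivity and the proof there uses $U^{-1}$. We have adopted the stronger meaning, because the theorem is false if one assumes only that $\langle Ux\mid x\rangle>0$ for $x\ne0$.

To see this, let $\mathcal H$ consist of the square summable sequences $(a_k,b_k)_{k\ge1}$ in $\mathbb R^2$. Take $A=B=0$, and let $Q$ and $U$ act on the $k$th block by

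$$\begin{pmatrix}1&0\\0&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}2/k^2&1/k\\1/k&1\end{pmatrix},$$

respectively. Then (1) holds with $\beta=1/2$. The choices $r_n=Qx_n$, $\gamma=\varepsilon=1/4$, $\alpha=1/2$ and $\lambda_n=1$ satisfy the remaining hypotheses of [7, Theorem 4]. Each iteration multiplies $a_k$ by $1-1/(2k^2)$ and preserves $b_k-ka_k/2$. Starting from $(1/k,0)_{k\ge1}$, every block tends to $(0,-1/2)$, so the iterates have no weak limit in $\mathcal H$.
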